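# The Exact Integrality Gap of the Bilevel Model for Min-Max Node Attacks, and How Far It Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker removes $K$ nodes from a network to minimize the number of nodes that $M$ optimally placed controllers can still serve. Fortz, Mycek, Pióro and Tomaszewski gave four compact formulations of this problem and asked for stronger linear relaxations. We prove that the worst-case integrality gap of their bilevel formulation is exactly $2K$ for $M=1$ and exactly $K+1$ for every $M\ge2$, while the other three gaps are unbounded. For $M\ge2$, inequalities valid for attacks of all sizes cannot lower the gap at all. We also construct networks on which every relaxation that treats nodes symmetrically, with at most $cK$ node indices per variable and constraint, has gap at least $K/(48M)$, where $c>0$ is a constant. Finally, we give a polynomial algorithm with ratio $O(K/M+K^{1/4+\varepsilon})$. Up to factors $K^\varepsilon$, the first term is necessary unless P = NP, and the second is necessary under the Hypergraph Dense versus Random conjecture.

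**KEYWORDS**
service networks, node attacks, bilevel optimization, integrality gap, valid inequalities, approximation

## 1 | INTRODUCTION

In a service network, a node is operational as long as it can reach a controller. Switches in a software defined network are the standard example. An attack destroys some nodes and splits the others into connected components, of which only those containing a controller keep working. In the Node Attack Optimization Problem (NAOP), the attacker selects $K$ nodes and is evaluated against the best placement of $M$ controllers. The aim is therefore to minimize the total size of the $M$ largest remaining components.

Fortz et al. [8] proposed four compact integer programs for NAOP. Formulations $\mathbb F1$, $\mathbb F2$ and $\mathbb F3$ assign nodes to pseudo-components, and $\mathbb F4$ is obtained by dualizing the operator's problem in a bilevel model. They found the linear relaxations weak and named strong valid inequalities as a subject for future work. This raises two questions: how weak can these relaxations be, and how much can be gained by improving them?

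We answer the first question exactly. The gaps of $\mathbb F1$–$\mathbb F3$ are unbounded for every fixed $K$ and $M$. The worst-case gap of $\mathbb F4$ is $2K$ for one controller and $K+1$ for any larger number. An attack within this factor is obtained by taking the $K$ nodes with the largest fractional values.

For the second question, we prove two unconditional lower bounds. For $M\ge2$, no convex relaxation in which $K$ appears only in the budget constraint has a smaller gap than $\mathbb F4$. Relaxations that use $K$ freely still have gap $\Omega(K/M)$ if they treat nodes symmetrically and use at most $cK$ node indices. This class includes a linear number of Sherali–Adams rounds. For fixed $M$, formulation $\mathbb F4$ is thus optimal in this class up to a constant factor.

When $M$ grows, a real improvement is possible: we give a polynomial algorithm with ratio $O(K/M+K^{1/4+\varepsilon})$. Suppose that $M=\lceil K^\beta\rceil$ with $0\le\beta\le1$, and that P $\ne$ NP. We show that the best exponent of $K$ achievable in polynomial time is $\max\{1-\beta,\eta\}$, where $\eta$ is the corresponding exponent of the Minimum $k$-Union problem. It is known that $\eta\le1/4$, and equality is conjectured.

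Section 2 reviews earlier work, and Section 3 gives the notation, the formulation and an example. Section 4 determines the gap of $\mathbb F4$. Section 5 contains the lower bounds for stronger relaxations, and Section 6 treats polynomial algorithms. Section 7 lists what remains open. The longer proofs are in Appendix A.

## 2 | RELATED WORK

Gutowski et al. [10] proved that the decision version of NAOP is NP-complete and that the operator's counterpart is $\Sigma_2^p$-complete. For $M=1$, NAOP is the problem of minimizing the largest component, for which Shen et al. [15] developed integer programs and valid inequalities. Approximation algorithms for this case, such as those in [5, 12], fix a target component size and approximate the amount that must be deleted, so they may exceed the budget. We know of no earlier worst-case analysis of $\mathbb F4$, and of no earlier polynomial approximation guarantee for NAOP that respects the budget.

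The closest result of the same type concerns flows. Bertsimas et al. [3] showed that the ratio between deterministic and randomized interdiction of $K$ arcs is at most $K+1$, and that this is tight. Our example with $K+1$ hubs is the node analogue of their bottleneck of $K+1$ parallel arcs. Their upper bound relies on source-sink cuts, which NAOP does not have.

We use several known tools. The path form of $\mathbb F4$ in Section 4.1 is a spreading metric relaxation in the sense of [5, 12]. Threshold rounding and parametric cuts, used in Section 6, are familiar from budgeted cut problems [11]. Our algorithm calls the Minimum $k$-Union algorithm of Chlamtáč et al. [4], and our reduction from that problem uses a split graph similar to one in [10].

The networks of Section 5.2 are conflict graphs [7] of random parity equations. Random constraints were used for bisection and biclique problems by Feige [6], and their local consistency is due to Grigoriev [9] and Schoenebeck [14]. Comparing a parity system with its homogeneous version, and the inability of symmetric linear programs to distinguish locally equivalent graphs, are ideas from descriptive complexity [1, 2].

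## 3 | NOTATION AND PROBLEM DESCRIPTION

### 3.1 | Notation

A network is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $V$ nodes, and $\Delta(v)$ is the set of neighbors of $v$. We assume $1\le K<V$ and $M\ge1$. We write $x(C)=\sum_{v\in C}x_v$ and $z^+=\max\{z,0\}$.

For $X\subseteq\mathcal V$, let $\Phi(X)$ be the total number of nodes in the $M$ largest components of $\mathcal G-X$, or in all components if there are fewer. Enlarging $X$ cannot increase $\Phi(X)$.

### 3.2 | Problem description

The optimum of NAOP is $Z^*=\min\{\Phi(X):|X|\le K\}$. The linear relaxation of $\mathbb F4$, given by (19)–(20) in [8], is as follows.

$$
\begin{aligned}
\text{minimize}\quad & MB+l(\mathcal V) &&&&\text{(1a)}\\
\text{subject to}\quad & a(\mathcal V)\le K &&&&\text{(1b)}\\
& B\ge 1-t_i+\textstyle\sum_{v\ne i}(y_i^v-a_i), && i\in\mathcal V &&\text{(1c)}\\
& a_v\le t_v\le a_v+l_v, && v\in\mathcal V &&\text{(1d)}\\
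& a_i\le y_i^v\le 1+a_i-t_v, && i\ne v &&\text{(1e)}\\
& t_v+y_j^v\ge1, && j\in\Delta(v) &&\text{(1f)}\\
& y_i^v-y_j^v\le a_i, && j\in\Delta(i),\ v\notin\{i,j\} &&\text{(1g)}\\
& a_v,t_v,l_v,y_i^v\in[0,1],\quad B\ge0. &&&&\text{(1h)}
\end{aligned}
$$

Variable $a_v$ indicates that $v$ is attacked, and $l_v$ linearizes $(1-a_v)t_v$. Constraint (20b) of [8] is printed as $l_v\ge a_v-t_v$. The linearization requires $l_v\ge t_v-a_v$, which is what we use in (1d).

Let $Z_{LP}$ be the minimum of (1). For given $K$ and $M$, the *gap* of a relaxation is the supremum, over all networks, of $Z^*$ divided by the value of the relaxation.

### 3.3 | Example

Take $n>K$ independent nodes numbered $1,\dots,n$ and a separate clique of $n$ nodes. Add $K$ hubs adjacent to all other nodes. Every attack leaves at least $n-K$ clique nodes, so $Z^*\ge n-K$.

Attacking the hubs creates $n+1$ components, so $\mathbb F1$–$\mathbb F3$ have more than $n$ pseudo-components available. Their relaxations all admit the following solution. The hubs are attacked, each node $v\le n$ is assigned to pseudo-component $v$, and each clique node is divided equally among pseudo-components $1,\dots,n$. The link constraints hold because adjacent unattacked nodes have identical assignments.

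Every pseudo-component then has size at most 2, so the objective is at most $2M$. Hence the gaps of $\mathbb F1$–$\mathbb F3$ are infinite for all $K$ and $M$.

## 4 | INTEGRALITY GAP OF THE BILEVEL FORMULATION

### 4.1 | Path form of the relaxation

Given $a\in[0,1]^{\mathcal V}$, let $d(v,i)$ be the minimum of $a(P)$ over the paths $P$ from $v$ to $i$. Both end nodes are counted, and $d(v,v)=a_v$. We call $(a,l,B)$ a *fractional attack* if $a(\mathcal V)\le K$, $l\ge0$, and

$$
\sum_{v\in\mathcal V}\bigl(1-d(v,i)-l_v\bigr)^+\le B,\qquad i\in\mathcal V. \tag{2}
$$

**Lemma 1** *For every feasible solution of (1), the triple $(a,l,B)$ is a fractional attack. Moreover, $Z_{LP}$ is the minimum of $MB+l(\mathcal V)$ over all fractional attacks.*

*Proof:* Take a solution of (1) and a shortest path from $v$ to $i\ne v$. Apply (1f) and (1d) to its first link and (1g) to the others. This gives $y_i^v-a_i\ge1-d(v,i)-l_v$, and the left side is nonnegative by (1e). Also $1-t_i\ge(1-a_i-l_i)^+$. Thus (1c) implies (2).

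Conversely, take a fractional attack. Lowering $l_v$ to $1-a_v$ whenever it is larger does not affect (2). Then put
$$t_v=a_v+l_v,\qquad y_i^v=a_i+\bigl(1-d(v,i)-l_v\bigr)^+.$$
Now (1d) holds, and (1c) is (2). The bounds (1e) and (1h) follow from $d(v,i)\ge\max\{a_v,a_i\}$. Constraint (1f) follows from $d(v,j)=a_v+a_j$, and (1g) follows from $d(v,j)\le d(v,i)+a_j$. ∎

To see directly that $Z_{LP}\le Z^*$, let $a$ be the characteristic vector of an attack $X$. Let $B$ be the size of the $M$-th largest component, or 0 if there is none. Put $l_v=(1-B/|C|)^+$ for $v$ in component $C$, and $l_v=0$ on $X$. This is a fractional attack of value $\Phi(X)$.

### 4.2 | Rounding

The next lemma bounds the size of a connected set in terms of the fractional budget spent on it. Its proof adds up the constraints (2), using the values $a_i$ themselves as multipliers.

**Lemma 2** *Let $(a,l,B)$ be a fractional attack and let $0<\delta\le1$. Suppose that $C$ induces a connected subgraph and that $a_v\le1-\delta$ for all $v\in C$. With $b=\max\{1,a(C)/\delta\}$, we have*
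$$|C|\le 2bB+\bigl(1+\min\{b,1/\delta\}\bigr)\,l(C).$$

See Appendix A.1 for the proof.

**Theorem 3** *For all $K,M\ge1$, the gap of $\mathbb F4$ equals*
$$\gamma(K,M)=\begin{cases}2K,&M=1,\\K+1,&M\ge2.\end{cases}$$
*If $X$ consists of $K$ nodes with the largest values $a_v$ in an optimal solution of (1), then $\Phi(X)\le\gamma(K,M)\,Z_{LP}$.*

*Proof:* Let $\alpha$ be the largest value of $a$ outside $X$, and let $\delta=1-\alpha$. Since $(K+1)\alpha\le K$, we have $\delta>0$. Since $a(X)\ge K\alpha$, we have $a(\mathcal V\setminus X)\le K\delta$.

Let $C_1,\dots,C_m$, with $m\le M$, be the components counted in $\Phi(X)$, and put $b_j=\max\{1,a(C_j)/\delta\}$. The numbers $b_j$ that exceed 1 have sum at most $K$. Hence each $b_j\le K$, and $\sum_jb_j\le K+M-1$. Lemma 2 gives
$$\Phi(X)\le2(K+M-1)B+(K+1)\,l(\mathcal V).$$
For $M=1$ this is at most $2KZ_{LP}$. For $M\ge2$ it is at most $(K+1)Z_{LP}$, because
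$$(K+1)M-2(K+M-1)=(K-1)(M-2)\ge0.$$
It remains to give matching examples.

*Case 1: $M=1$.* Take a clique of $2K$ hubs and attach $n$ leaves to each hub. Each attacked node removes at most $n+1$ nodes from the component of the unattacked hubs, so $Z^*\ge K(n+1)$.

Put $a=1/2$ on the hubs, $a=0$ on the leaves, and $l=0$. Nodes in different stars are at distance at least 1. The left side of (2) is therefore $(n+1)/2$ for a hub and $n/2+1$ for a leaf. Hence $Z^*/Z_{LP}\ge K(n+1)/(n/2+1)$, which tends to $2K$.

*Case 2: $M\ge2$.* Take the complete bipartite graph with $K+1$ hubs on one side and $n>K$ nodes on the other. It stays connected after any $K$ deletions, so $Z^*=V-K$.

Put $a=K/(K+1)$ on the hubs and $a=0$ elsewhere. Put $l_v=1/(K+1)$ for all $v$, and $B=1$. Every path between distinct nodes contains a hub, so only the term $v=i$ in (2) can be positive. Hence $Z_{LP}\le M+V/(K+1)$, and the resulting ratio tends to $K+1$. ∎

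## 5 | LOWER BOUNDS FOR STRONGER RELAXATIONS

### 5.1 | Inequalities that do not depend on the budget

In $\mathbb F4$, the parameter $K$ occurs only in (1b). Suppose that we add any number of variables and inequalities that are valid for attacks of all sizes. Removing (1b) and projecting onto $a$ and the objective gives a convex set of the following kind.

**Theorem 4** *For each network, let $P$ be a convex set of pairs $(a,Z)$ that contains $(\chi_X,\Phi(X))$ for every $X\subseteq\mathcal V$, where $\chi_X$ is the characteristic vector of $X$. Then the relaxation $\inf\{Z:(a,Z)\in P,\ a(\mathcal V)\le K\}$ cannot guarantee a factor smaller than $K+1$.*

*Proof:* Use the network of Case 2. Combine the attack on all $K+1$ hubs, with weight $K/(K+1)$, and the empty attack, with weight $1/(K+1)$. The resulting point of $P$ has $a(\mathcal V)=K$ and $Z\le M+V/(K+1)$, while $Z^*=V-K$. ∎

For $M\ge2$, the $O(V|\mathcal E|)$ constraints of $\mathbb F4$ thus give the same worst-case guarantee as a complete description of the convex hull of all attacks, intersected with the budget constraint.

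### 5.2 | Relaxations with a limited number of node indices

We now allow arbitrary dependence on $K$. The *pattern* of a tuple of nodes records which entries are equal and which are adjacent. For given $V$, $K$ and $M$, an *$r$-index relaxation* is a linear minimization program specified as follows.

- There are finitely many families $\varphi$ of variables and $\psi$ of inequalities. Each family is indexed by all node tuples of some fixed length at most $r$.
- The coefficient of variable $(\varphi,w)$ in inequality $(\psi,u)$ depends only on $\varphi$, $\psi$ and the pattern of the concatenated tuple $(u,w)$.
- The right side of $(\psi,u)$ depends only on $\psi$ and the pattern of $u$. The cost of $(\varphi,w)$ depends only on $\varphi$ and the pattern of $w$.
- On every network with $V$ nodes, the value of the program is at most $Z^*$.

The number of families and the size of the coefficients are unrestricted. Program (1) is a 3-index relaxation, and $q$ rounds of the Sherali–Adams procedure turn it into an $O(q)$-index relaxation. The definition excludes models that use the numbering of the nodes, such as $\mathbb F3$.

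**Theorem 5** *There is a constant $c>0$ such that, for infinitely many $K$, some network with at most $2K$ nodes has the following property. For every $M$, its optimum satisfies $Z^*>K/48$, but every $r$-index relaxation with $r\le cK$ has value at most $M$ on it.*

The proof is in Appendix A.2. It constructs two networks. One can be broken into single nodes, while the other keeps a component of linear size after every attack. Each feasible point of the relaxation for the first network is converted into a feasible point of equal value for the second.

## 6 | POLYNOMIAL ALGORITHMS AND THEIR LIMITS

### 6.1 | An algorithm for many controllers

Theorems 3 and 5 leave room for an improvement by a factor of order $M$. We now obtain such an improvement for $M\le K^{3/4-\varepsilon}$.

In Minimum $k$-Union (M$k$U), we are given $n$ sets and must select $k$ of them with the smallest union. Suppose that a polynomial algorithm achieves ratio $\rho(n)$ on instances with at most $n$ sets. For every fixed $\varepsilon>0$, one can take $\rho(n)=O(n^{1/4+\varepsilon})$ [4, Theorem 1.6].

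The algorithm starts from an attack of at most $2K$ nodes and decides which of them to spare.

**Algorithm for attack optimization by sparing nodes**

**Step 0:** Solve (1) and put $H=\{v:a_v>1/2\}$. Call the components of $\mathcal G-H$ *pieces*, and call a piece *small* if it has at most $4B$ nodes. For $T\subseteq H$, let $S(T)$ be the union of $T$ and all small pieces adjacent to $T$. Perform Steps 1 and 2 for each $z=1,\dots,V$.

**Step 1:** Put $\lambda=10z/M$. Find $T_0\subseteq H$ minimizing $|S(T_0)|-\lambda|T_0|$.
(Comment: this selection problem reduces to a minimum cut [13].)

**Step 2:** Put $k=|H|-K-|T_0|$. If $k\le0$, put $T_1=\varnothing$. Otherwise, use the M$k$U algorithm to select $k$ of the sets $S(\{h\})\setminus S(T_0)$, $h\in H\setminus T_0$, and let $T_1$ be the set of selected nodes $h$. Record the attack $H\setminus(T_0\cup T_1)$.

**Step 3:** Return the recorded attack with the smallest value of $\Phi$.

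**Theorem 6** *The algorithm runs in polynomial time and returns a set $X$ with $|X|\le K$ and*
$$\Phi(X)\le\Bigl(28\frac KM+6+2\rho(2K)\Bigr)Z^*.$$
*In particular, NAOP can be approximated within $O(K/M+K^{1/4+\varepsilon})$ for every fixed $\varepsilon>0$.*

See Appendix A.3 for the proof. Step 1 is what makes the two losses add rather than multiply: for $z=Z^*$, the remaining M$k$U instance has optimum at most $2Z^*$.

### 6.2 | Necessity of both terms

Let $\eta$ be the infimum of the numbers $c\ge0$ for which M$k$U has a polynomial $O(n^c)$-approximation. Chlamtáč et al. [4] proved that $\eta\le1/4$, and that $\eta=1/4$ under their Hypergraph Dense versus Random conjecture [4, Conjecture 1.5].

**Theorem 7** *Assume P $\ne$ NP, fix a rational $\beta\in[0,1]$, and restrict NAOP to instances with $M=\lceil K^\beta\rceil$. The infimum of the numbers $c\ge0$ for which this problem has a polynomial $O(K^c)$-approximation equals $\max\{1-\beta,\eta\}$.*

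The proof is in Appendix A.4. By Theorem 3, the corresponding exponent of $\mathbb F4$ is 1 for every $\beta$. Under the conjecture, the guarantee of $\mathbb F4$ can therefore be improved in polynomial time by a factor of $\min\{M,K^{3/4}\}$ and no more, up to factors $K^\varepsilon$.

## 7 | FINAL REMARKS

The bilevel formulation is the only one of the four in [8] whose relaxation has a guarantee independent of the network. Its gap is $2K$ for one controller and $K+1$ otherwise. For $M\ge2$, any inequalities that improve this guarantee must use the budget. Within the class of Section 5.2, they can gain at most a factor of order $M$.

Two questions remain. First, Theorem 6 is an algorithm, and we do not know a compact formulation with the same guarantee. Second, our lower bounds use nodes of high degree. On the sparse *coronet conus* network, the ratios reported in [8, Table 2] are at most about 1.3, and our results do not exclude effective valid inequalities for such topologies.

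## A | PROOFS OF LEMMA 2 AND THEOREMS 5–7

### A.1 | Proof of Lemma 2

Let $A=a(C)$. If $A=0$, all distances within $C$ vanish, and (2) gives $|C|\le B+l(C)$. If $0<A<\delta$, replace $\delta$ by $A$. This preserves the hypothesis and leaves the claimed inequality unchanged. We may thus assume $A\ge\delta$, so that $b=A/\delta$.

Fix $v\in C$. Order $C$ as $u_1=v,u_2,\dots$ so that every initial segment is connected. Put $s_0=0$ and $s_h=a_{u_1}+\dots+a_{u_h}$. Then $d(v,u_h)\le s_h$.

Let $j$ be the first index with $s_j\ge\delta$, and write
$$s=s_{j-1},\qquad e=\delta-s,\qquad g=a_{u_j}.$$
We have $0<e\le g\le1-\delta$, and so $s_j\le\min\{A,1\}$. Define $x_h=a_{u_h}$ for $h<j$, and $x_j=(g+e)/2$. These numbers satisfy
$$0\le x_h\le a_{u_h},\qquad \sum_{h\le j}x_h=\frac{s_j+\delta}{2}\le\frac{\min\{A,1\}+\delta}{2}. \tag{3}$$

Since $a_{u_h}\le1-\delta$,
$$2\sum_{h<j}a_{u_h}(1-s_h)=2s-s^2-\sum_{h<j}a_{u_h}^2\ge2s-s^2-(1-\delta)s=s(1+e).$$
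Adding the term $h=j$ gives
$$2\sum_{h\le j}x_h(1-s_h)\ge s(1+e)+(g+e)(1-s-g)=\delta+g(1-\delta-g)\ge\delta.$$

Now use $1-s_h\le l_v+(1-d(v,u_h)-l_v)^+$ together with (3). We obtain
$$\delta\le\bigl(\min\{A,1\}+\delta\bigr)l_v+2\sum_{i\in C}a_i\bigl(1-d(v,i)-l_v\bigr)^+.$$
Sum this over $v\in C$ and apply (2) for each $i\in C$:
$$\delta|C|\le\bigl(\min\{A,1\}+\delta\bigr)l(C)+2AB.$$
Dividing by $\delta$ proves the lemma. ∎

### A.2 | Proof of Theorem 5

A *random equation* on $n$ Boolean unknowns requires the sum modulo 2 of three distinct, uniformly chosen unknowns to equal a uniformly chosen bit. We use the following result of Grigoriev [9] and Schoenebeck [14].

*For every fixed integer $D$ there is $\kappa>0$ such that, with probability tending to 1, a system of $Dn$ independent random equations has the following property. For every set $U$ of at most $\kappa n$ unknowns there is a distribution $\mu_U$ on assignments to $U$, supported on assignments that satisfy all equations contained in $U$. For $U'\subseteq U$, the marginal of $\mu_U$ on $U'$ is $\mu_{U'}$.*

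**The networks.** Put $m=30000n$. Draw $2m$ independent random equations and group them into $m$ consecutive pairs, called *blocks*. A node of a block is a choice of one satisfying assignment for each of its two equations, made separately. Each block thus has 16 nodes.

A *literal* is a pair consisting of an unknown and a value. Each node carries the at most six literals of its two assignments. Join two distinct nodes if one carries a literal whose opposite is carried by the other. Finally, add a node adjacent to all others, and treat it as a one-node block with no equations.

Call this network $\mathcal G_1$. Construct $\mathcal G_0$ in the same way after replacing all right sides by zero. Both networks are connected and have $16m+1$ nodes. Put $K=15m+1$.

In $\mathcal G_0$, the $m$ nodes given by all-zero assignments are pairwise nonadjacent. Attacking all other nodes shows that $Z^*(\mathcal G_0)\le M$.

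**Every attack on $\mathcal G_1$ leaves a large component.** Fix a set $L$ of at most $n$ literals. A random satisfying assignment of a random equation is uniform over the $8n(n-1)(n-2)$ ordered triples of literals on distinct unknowns. At most $n(n-1)(n-2)$ of these triples lie in $L$. Hence an equation has, in expectation, at most $1/2$ satisfying assignments within $L$.

By independence, each of the $m$ blocks has in expectation at most $1/4$ nodes whose literals all lie in $L$. These counts are independent and lie in $[0,16]$. By Hoeffding's inequality, their sum reaches $m/3$ with probability at most $e^{-m/18432}<e^{-1.6n}$. There are at most $4^n<e^{1.4n}$ sets $L$. For large $n$, we can therefore fix a system for which the distributions $\mu_U$ exist and this sum is below $m/3$ for every $L$.

Consider the $m$ nodes left by an attack of $K$ nodes, and suppose that every component has at most $m/3$ nodes. Then the node adjacent to all others has been attacked. Group the components greedily into two sets $W_1,W_2$, each with at least $m/3$ nodes. Let $L_j$ be the set of literals carried by $W_j$.

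No link joins $W_1$ to $W_2$, so $L_2$ contains no opposite of a literal in $L_1$. Thus $|L_1|+|L_2|\le2n$, and one of these sets has at most $n$ literals. This contradicts the choice of the system. Consequently,
$$Z^*(\mathcal G_1)>m/3\ge K/48.$$

**Transferring a feasible point.** Since $K\le480000n$, we can choose a constant $c>0$ such that $r\le cK$ implies $12r\le\kappa n$. For a tuple $w$ of nodes or blocks, let $U(w)$ be the set of unknowns in the blocks involved. Then $\mu_{U(w)}$ exists whenever $w$ has length at most $2r$.

Let $\sigma$ be an assignment satisfying the equations of some blocks. Adding $\sigma$ modulo 2 to the assignments of a node defines a bijection $v\mapsto v^\sigma$ from each of these blocks in $\mathcal G_1$ to the same block in $\mathcal G_0$. Opposite literals remain opposite, so this map preserves patterns. The image $w^\sigma$ of a tuple depends only on the restriction of $\sigma$ to $U(w)$.

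Let $\xi$ be feasible for an $r$-index relaxation on $\mathcal G_0$. Define a point for $\mathcal G_1$ by
$$\xi'(\varphi,w)=\mathbb E_{\sigma\sim\mu_{U(w)}}\,\xi(\varphi,w^\sigma).$$
Write $A_0$ and $A_1$ for the coefficients on the two networks. Fix an inequality $(\psi,u)$ for $\mathcal G_1$, a family $\varphi$, and a tuple $f$ of blocks of the length required by $\varphi$. Let $w$ and $w'$ range over the node tuples of $\mathcal G_1$ and $\mathcal G_0$, respectively, whose entries lie in the corresponding blocks of $f$. Then

$$
\begin{aligned}
\sum_wA_1(\psi,u;\varphi,w)\,\xi'(\varphi,w)
&=\mathbb E_{\sigma\sim\mu_{U(u)\cup U(f)}}\sum_wA_0(\psi,u^\sigma;\varphi,w^\sigma)\,\xi(\varphi,w^\sigma)\\
&=\mathbb E_{\sigma\sim\mu_{U(u)}}\sum_{w'}A_0(\psi,u^\sigma;\varphi,w')\,\xi(\varphi,w').
\end{aligned}
$$

The first equality uses consistency of the marginals and preservation of patterns. The second uses the bijection $w\mapsto w^\sigma$, after which the sum depends on $\sigma$ only through $u^\sigma$.

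Sum over $\varphi$ and $f$. The left side of $(\psi,u)$ at $\xi'$ is then an average of the left sides of the inequalities $(\psi,u^\sigma)$ at $\xi$. These all have the same right side as $(\psi,u)$, so $\xi'$ is feasible. The same calculation with $u$ empty shows that $\xi$ and $\xi'$ have equal cost.

Hence the value of the relaxation on $\mathcal G_1$ is at most its value on $\mathcal G_0$, which is at most $Z^*(\mathcal G_0)\le M$. ∎

### A.3 | Proof of Theorem 6

The running time is polynomial, and Step 2 ensures that each recorded attack has at most $K$ nodes. We have $|H|\le2K$ and $MB+l(\mathcal V)\le Z^*$. In particular, $B\le Z^*/M$.

**Cost of sparing a set.** Lemma 2 with $\delta=1/2$ gives, for each piece $C$,
$$|C|\le2B+4a(C)B+3l(C).$$
If $C$ is not small, then $|C|<2(|C|-2B)\le8a(C)B+6l(C)$. Such pieces therefore contain at most $8KB+6l(\mathcal V)$ nodes in total.

For $T\subseteq H$, each component of $\mathcal G-(H\setminus T)$ is either a single piece or a union of nodes of $T$ and pieces adjacent to $T$. Any $M$ components are thus covered by $S(T)$, the pieces that are not small, and at most $M$ small pieces. Hence
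$$\Phi(H\setminus T)\le|S(T)|+8KB+6l(\mathcal V)+4MB\le|S(T)|+\Bigl(8\frac KM+6\Bigr)Z^*. \tag{4}$$

**Cost of Step 1.** Consider the iteration $z=Z^*$. Comparing $T_0$ with the empty set gives
$$|S(T_0)|\le\lambda|T_0|\le20\frac KMZ^*. \tag{5}$$
If $k\le0$, then (4) and (5) prove the theorem. Assume $k>0$.

**Cost of Step 2.** Let $X^*$ be an optimal attack, and put $T^*=H\setminus(X^*\cup T_0)$. Since $|H|\le|X^*\cap H|+|T_0|+|T^*|$,
$$|X^*\setminus H|\le K-|X^*\cap H|\le|T^*|-k.$$
Thus $|T^*|\ge k$, and at most $|T^*|$ pieces meet $X^*$. These pieces contribute at most $4B|T^*|$ nodes to $S(T^*)$.

Every other node of $S(T^*)$ lies in a component of $\mathcal G-X^*$ that meets $T^*$. There are at most $|T^*|$ such components. Those among the $M$ largest contain at most $Z^*$ nodes together, and each of the others has at most $Z^*/M$ nodes. Therefore
$$|S(T^*)|\le Z^*+5|T^*|\frac{Z^*}{M}=Z^*+\frac\lambda2|T^*|.$$

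Put $g=|S(T^*)\setminus S(T_0)|$. Comparing $T_0$ with $T_0\cup T^*$ in Step 1 gives $g\ge\lambda|T^*|$. It follows that $g\le Z^*+g/2$, so $g\le2Z^*$.

Any $k$ nodes of $T^*$ thus solve the M$k$U instance with value at most $2Z^*$. Consequently,
$$|S(T_0\cup T_1)|\le|S(T_0)|+2\rho(2K)Z^*.$$
Together with (4) and (5), this proves the theorem. ∎

### A.4 | Proof of Theorem 7

Theorem 6 shows that the infimum is at most $\max\{1-\beta,\eta\}$. For the converse, suppose that a polynomial algorithm has ratio $R=O(K^c)$, with $c\ge0$.

**Part 1: $c\ge1-\beta$.** It is NP-hard to decide whether a connected graph $F$ with $n$ vertices has a vertex cover of size $k$, where $1\le k<n$. Replace each vertex by $t$ independent copies and each edge by a complete bipartite graph. Put $K=tk$.

If the cover exists, attacking its copies leaves only isolated nodes, so $Z^*\le M$.

Suppose that it does not exist, so that $F$ has no independent set of size $n-k$. Any attack leaves at least $t(n-k)$ nodes. The vertices of $F$ with a remaining copy induce fewer than $n-k$ components, since one vertex from each component forms an independent set. One component therefore has more than $t$ remaining copies. It contains at least two vertices of $F$, so its remaining copies form a connected subgraph. Hence $Z^*>t$.

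If $c+\beta<1$, choose a fixed integer $q$ with $(q+1)(c+\beta)<q$, and put $t=n^q$. Then $RM=O(n^{(q+1)(c+\beta)})$, which is below $t$ for large $n$. The algorithm would distinguish the two cases, contradicting P $\ne$ NP.

**Part 2: $c\ge\eta$.** Consider an M$k$U instance with $n$ sets and optimum $u^*$. After selecting any empty sets and discarding trivial cases, we may assume that $1\le k<n$, that $u^*\ge1$, and that every element belongs to some set.

Create a clique with one hub for each set. For each element, create $2n$ independent nodes adjacent to the hubs of the sets that contain it. Put $K=n-k$, so that $M\le n$. Attacking the hubs outside an optimal selection leaves one component with $k+2nu^*$ nodes, and otherwise only isolated nodes. Hence
$$Z^*\le k+2nu^*+M\le4nu^*.$$

The attack $X$ returned by the algorithm leaves at least $k$ hubs. Choose any $k$ of them, and let $u$ be the size of the union of their sets. The component containing these hubs has at least $2nu-K$ nodes. Therefore
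$$2nu-K\le\Phi(X)\le4nRu^*,$$
and so $u\le(2R+1)u^*$. Since $K\le n$, this is a polynomial $O(n^c)$-approximation for M$k$U. Thus $c\ge\eta$. ∎
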